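\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\greedy}{\textsc{Greedy}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{A Short Proof of the Tight Deterministic Bound for Uniform-Delay Scheduling with Packet Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A link transmits one packet per time slot. The packets form frames of $k$ packets each, and a frame counts only if all of them are transmitted on time. Every packet may wait for $d\ge k$ slots, and at most $b$ packets arrive in a slot. Markovitch and Scalosub showed that every deterministic online algorithm has competitive ratio $\Omega(b^{k-1})$ when $b\ge 2d$, and that a natural greedy algorithm is $O(b^{k-1})$-competitive.

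We give short, self-contained proofs of both bounds. The lower bound repeats a single elimination round. The upper bound follows from two counting inequalities, which replace the original recursive mappings between frames. One additional lemma makes the constants absolute: for all $b\ge2$ and $k\le d$, the best deterministic ratio lies between $\frac12 b^{k-1}$ and $2b^{k-1}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A frame of live video usually travels as several packets. If one of them is late, the bandwidth spent on the others may be wasted. A scheduler at a congested link should therefore be judged by the number of whole frames that it delivers, although it must choose packets without knowing when the rest of their frames will come.

Markovitch and Scalosub~\cite{MS} formalized this problem and, for traffic with uniform slack, determined its deterministic competitive ratio up to a constant factor. The ratio grows by a factor of about the burst size with each additional packet in a frame. In this paper we obtain that factor by counting time slots, one packet index at a time, for both the lower and the upper bound.

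\subsection{System Model}
\label{sec:model}

We use the $d$-uniform bounded-delay goodput model of~\cite{MS}. Its parameters are positive integers $b$, $k$ and $d$, where \emph{$k\le d$ throughout}. An input is a finite set of \emph{frames}. Each frame has $k$ packets, with \emph{indices} $1,\ldots,k$, and their arrival times are nondecreasing in the index. The packet of index $\ell$ is called the \emph{$\ell$-packet}. The packets that arrive in one slot form a \emph{burst}, whose size is at most $b$. A packet that arrives in slot $a$ can be delivered in any of the slots $a,\ldots,a+d$, the last of which is its \emph{deadline}.

A packet is \emph{pending} from its arrival until it is delivered or discarded. Slot $t$ consists of the arrivals, then the delivery of at most one pending packet, and then a cleanup. A frame \emph{expires} in this cleanup if its pending packets cannot all meet their deadlines in slots $t+1,t+2,\ldots$, even with the link to themselves. Its pending and future packets are then discarded. A frame is \emph{successful} once all of its packets are delivered, and is \emph{alive} until it succeeds or expires.

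The \emph{goodput} of a schedule is its number of successful frames, and $\opt$ is the largest goodput possible on the given input. An online algorithm sees only the arrivals so far. It is \emph{$c$-competitive} if its goodput is at least $\opt/c$ on every input, and its \emph{competitive ratio} is the infimum of such $c$.

\subsection{Our Contribution}
\label{sec:contribution}

The tight bound of~\cite{MS} has two halves. One is the deterministic lower bound $\Omega(b^{k-1})$ for $b\ge2d$, which is called the main theorem there~\cite[Theorem~4]{MS}. The other is the matching guarantee for the algorithm \greedy~\cite[Theorem~20]{MS}. We prove both, using no outside result.

Theorem~\ref{thm:lower} gives the lower bound $b^{k-1}$ for $b\ge2d$, and at least half of this for every $b\ge2$. The original input has an opening stage followed by two alternating stages, one for the algorithm's frames and one for the others, with an adjustment for $k>2$. Ours has one kind of round, and eliminated frames take no part in later rounds. Its analysis is a one-line induction.

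The larger saving is in the upper bound. The original analysis first treats an auxiliary algorithm and then transfers the argument to \greedy. It uses two recursive mappings between frames and thirteen lemmas and corollaries, and arrives at the ratio $1+2\sum_{i=0}^{k-1}(b+1)^i$. Theorem~\ref{thm:upper} obtains the smaller ratio $1+\sum_{i=0}^{k-1}(b+1)^i$ from an observation and two one-paragraph lemmas. The idea is to count the \emph{delivered} packets of index at least $\ell$. These counts satisfy a first-order recurrence, so there is no need to trace a failed frame to a successful one.

Both expressions are $O(b^{k-1})$ when $k=O(b)$, which includes fixed $k$ and the whole range $b\ge 2d$. Section~\ref{sec:online} alone therefore gives everything that the two original proofs give. Section~\ref{sec:further} goes further and shows that \greedy\ is $2b^{k-1}$-competitive with no relation assumed between $b$ and $k$.

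\subsection{Previous Work}
\label{sec:previous}

Packet dependencies were studied for a bounded FIFO buffer by Kesselman, Patt-Shamir and Scalosub~\cite{KPS}, and further in~\cite{SML,KKM}. The guarantees in those works restrict the order in which packets of different frames arrive. Closer to our setting is online set packing, introduced by Emek et al.~\cite{EHMPRR}, where one packet of each burst is served and the rest are lost at once. Their deterministic lower bound, $b^{k-1}$ in our notation, plays $k$ elimination rounds among the surviving frames and afterwards completes the eliminated frames without contention. Our lower bound is that construction with a pause after each round. To make the slack negligible we send many bursts back to back, as is done in~\cite{MS}.

For independent weighted packets with deadlines, greedy scheduling is $2$-competitive~\cite{Hajek,KLMPSS}, and the optimal deterministic ratio is the golden ratio~\cite{VCJS}. Lemma~\ref{lem:opt} adapts the standard charging argument behind the factor~$2$.

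The algorithm \greedy\ is due to~\cite{MS}, and we know of no other analysis of it in this model. We also take from that paper the notion of an eligible packet, the remark that at most $b+1$ packets become eligible in a slot, and the use of busy periods for each index. What we add is the recurrence that makes the mappings unnecessary, and its sharpening in Lemma~\ref{lem:sharp}.

\section{The Online Settings}
\label{sec:online}

\subsection{Lower Bounds}
\label{sec:lower}

The adversary sends the frames that the algorithm can still complete as fast as possible, and postpones all the others.

\begin{theorem}
\label{thm:lower}
Let $k\le d$. If $b\ge 2d$, every deterministic online algorithm has competitive ratio at least $b^{k-1}$. For every $b\ge2$, its ratio is at least $(1-1/b)\,b^{k-1}$.
\end{theorem}

\begin{IEEEproof}
The case $k=1$ is trivial, so let $d\ge k\ge2$. Start with $nb^k$ frames, all of them \emph{survivors}. In round $\ell=1,\ldots,k$, release the $\ell$-packets of the survivors, $b$ per slot (the last burst may be smaller), and then wait for $d$ slots. A frame remains a survivor if the algorithm has delivered its $\ell$-packet. After round $k$, release all withheld packets, one per slot and in order of index. As the algorithm is deterministic, this defines a fixed legal input.

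Let $s_\ell$ be the number of survivors after round $\ell$, with $s_0=nb^k$. Round $\ell$ has $\lceil s_{\ell-1}/b\rceil+d$ slots, and each survivor uses one of them. Since $\lceil 2d/b\rceil\le d$, induction gives
\[
s_\ell\;\le\;\lceil s_{\ell-1}/b\rceil+d\;\le\; nb^{k-\ell}+2d .
\]
The algorithm's goodput is therefore $s_k\le n+2d$.

Round 1 has $nb^{k-1}$ bursts. From each burst choose a frame eliminated in that round, if there is one. No two packets of the chosen frames arrive together, so an offline schedule can deliver them all on arrival. If $b\ge2d$, every burst supplies a frame, because the algorithm delivers at most $d+1<b$ of its packets. Hence $\opt\ge nb^{k-1}$. For any $b\ge2$, all but at most $s_1/b$ bursts supply a frame, so $\opt\ge(1-1/b)nb^{k-1}-d$. Let $n\to\infty$.
\end{IEEEproof}

\subsection{The Greedy Algorithm}
\label{sec:greedy}

A packet is \emph{eligible} if it has the smallest index among the pending packets of an alive frame. Algorithm~\ref{alg:greedy} states \greedy\ in these terms. Our bounds hold for every way of breaking ties.

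\begin{algorithm}
\caption{\greedy~\cite{MS}: the delivery in one slot}
\label{alg:greedy}
\begin{algorithmic}[1]
\If{some packet is eligible}
\State deliver an eligible packet of largest index
\EndIf
\end{algorithmic}
\end{algorithm}

Fix an input. Let $G$ be the goodput of \greedy, and let $N_\ell$ be the number of slots in which it delivers a packet of index at least $\ell$. Thus $N_1$ counts all of its busy slots. Also $N_k=G$, because \greedy\ delivers the packets of a frame in order and skips none. Call a packet \emph{lost} if \greedy\ never delivers it.

\begin{observation}
\label{obs:served}
A frame does not expire in a slot in which \greedy\ serves it.
\end{observation}

\begin{IEEEproof}
Let the slot be $t$. The frame's packets left from slot $t-1$ passed the cleanup, so they meet their deadlines if sent consecutively from slot $t$ in order of index, which is also an order of deadline. Its new packets have deadline $t+d$ and fit behind them, since $k\le d$. \greedy\ performs the first step of this schedule, and the rest remains feasible.
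\end{IEEEproof}

We first compare the optimum with the number of busy slots.

\begin{lemma}
\label{lem:opt}
$\opt\le N_1+G$.
\end{lemma}

\begin{IEEEproof}
Fix an optimal schedule, and let $f$ be a frame that it completes and \greedy\ does not. Let $t$ be the first slot in which the optimal schedule delivers a lost packet $p$ of $f$. Under \greedy, $f$ cannot have expired before slot $t$: its pending packets at that moment would all be lost, and the optimal schedule delivers all those on time from slot $t$ onward. So in slot $t$ the frame $f$ is alive and $p$ is pending, and \greedy\ is busy. Different frames $f$ give different slots $t$, so there are at most $N_1$ such frames.
\end{IEEEproof}

Next we compare consecutive indices.

\begin{lemma}
\label{lem:step}
$N_{\ell-1}\le(b+1)N_\ell+G$ for $2\le\ell\le k$.
\end{lemma}

\begin{IEEEproof}
\greedy\ delivers $N_{\ell-1}-G$ packets with indices in $\{\ell-1,\ldots,k-1\}$. Let $p$ be one of them, and let $q$ be the next packet of its frame. Charge $p$ to the slot following its delivery or to the arrival slot of $q$, whichever is later. The frame is still alive in that slot, by Observation~\ref{obs:served} and because a frame with nothing pending cannot expire. So $q$ is eligible there, and \greedy\ delivers a packet of index at least $\ell$. Hence at most $N_\ell$ slots are charged. Each is charged at most $b+1$ times: once for each of its arrivals, and once for the delivery in the preceding slot.
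\end{IEEEproof}

\begin{theorem}
\label{thm:upper}
For $k\le d$, the competitive ratio of \greedy\ is at most
\[
1+\sum_{i=0}^{k-1}(b+1)^i\;\le\;2(b+1)^{k-1}\;\le\;2e^{k/b}\,b^{k-1}.
\]
In particular, it is less than $4b^{k-1}$ when $b\ge2d$.
\end{theorem}

\begin{IEEEproof}
Starting from $N_k=G$, Lemma~\ref{lem:step} gives $N_1\le G\sum_{i=0}^{k-1}(b+1)^i$. Now apply Lemma~\ref{lem:opt}. The remaining estimates use $1+\sum_{i=0}^{k-2}x^i\le x^{k-1}$ for $x\ge2$, then $1+1/b\le e^{1/b}$, and finally $k/b\le1/2$ when $b\ge2d$.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove the tight bound of~\cite{MS}.

\section{Further Considerations: Small Bursts}
\label{sec:further}

When $k$ is much larger than $b$, the quantity $(b+1)^{k-1}$, which appears both above and in~\cite{MS}, is not within a constant factor of $b^{k-1}$. The extra $1$ comes from packets that wait behind an earlier packet of their own frame. Only one frame can carry such packets into a busy period, and counting over whole periods removes their effect.

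\begin{lemma}
\label{lem:sharp}
If $b\ge2$, then $N_{\ell-1}\le bN_\ell+G$ for $2\le\ell\le k$.
\end{lemma}

\begin{IEEEproof}
Call a frame \emph{advanced} once its $(\ell-1)$-packet has been delivered. Exactly $N_{\ell-1}-N_\ell$ frames become advanced. Of these, $G$ succeed and the rest expire, so we must show that at most $(b-1)N_\ell$ advanced frames expire.

A \emph{period} is a maximal interval of slots in each of which \greedy\ delivers a packet of index at least $\ell$. The periods have total length $N_\ell$. If an already advanced frame has a pending packet when \greedy\ makes its choice, the slot lies in a period. By Observation~\ref{obs:served}, advanced frames therefore expire only within periods. Fix a period, number its slots $1,\ldots,L$, and suppose that $D$ advanced frames expire in it. It suffices to prove $D\le(b-1)L$, and we may assume $D\ge2$.

No frame becomes advanced during the period, and slot $0$ lies in no period. So the only advanced frame that can enter slot $1$ with pending packets is the one served in slot $0$, if any. Call these packets \emph{old}. There are at most $k$ of them.

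Let $f$ be one of the $D$ frames, expiring in slot $t\le L$. Sending its pending packets in order from slot $t+1$ would miss a deadline. So for some $j_f\in\{1,\ldots,k\}$, its $j_f$-th pending packet has deadline less than $t+j_f$. Its first $j_f$ pending packets, which are all lost, thus arrived by slot $L+j_f-1-d$. Put
\[
j=\max_f j_f,\qquad m=L+j-1-d<L .
\]
By slot $m$, each of the $D$ frames has received a lost packet, and one of them has received at least $j$. This gives $D+j-1$ lost packets. They are not all old, since $D\ge2$, and so $m\ge1$.

Add to these the $m$ packets delivered in slots $1,\ldots,m$, which also belong to advanced frames. Every packet counted is old or arrived in slots $1,\ldots,m$, so
\[
D+j-1+m\;\le\;k+bm .
\]
Since $k-j+1\le d-j+1=L-m$ and $b\ge2$, we conclude that
$D\le(b-1)m+(L-m)\le(b-1)L$.
\end{IEEEproof}

\begin{theorem}
\label{thm:uniform}
For all $b\ge1$ and $k\le d$, \greedy\ is $2b^{k-1}$-competitive.
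\end{theorem}

\begin{IEEEproof}
If $b=1$, \greedy\ delivers every packet on arrival. Otherwise Lemmas~\ref{lem:opt} and~\ref{lem:sharp}, with $N_k=G$, give
\begin{equation}
\label{eq:final}
\opt\;\le\;\Bigl(1+\sum_{i=0}^{k-1}b^i\Bigr)G\;\le\;2b^{k-1}G ,
\end{equation}
as claimed.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

Both halves of the tight bound of Markovitch and Scalosub follow from counting slots index by index. For uniform slack $d\ge k$ and every $b\ge2$, Theorem~\ref{thm:lower} and~\eqref{eq:final} place the best deterministic competitive ratio between
\[
\Bigl(1-\frac1b\Bigr)b^{k-1}
\qquad\text{and}\qquad
1+\frac{b^k-1}{b-1}.
\]
For $k\ge2$, \greedy\ is therefore within a factor $1+O(1/b)$ of the best deterministic algorithm, however it breaks ties.

We have not determined the exact ratio for a given $b$. Our lower bound also relies on determinism, so it does not address the question, raised in~\cite{MS}, of how much randomization helps.

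\end{document}
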